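# Iterative Inversion with a Fixed Dependent Source Model: Global Separation of Sources with Nonzero Kurtoses of Either Sign

Claude

*Autonomous unpublished manuscript*

**Abstract**—Likelihood-based algorithms for blind source separation are normally stabilized by matching the source model to the sources, at least in the signs of the kurtoses. We show that no matching is needed if the model is allowed to be dependent. We consider real, square, noiseless, instantaneous mixtures of independent sources with finite fourth moments, at most one of which has zero kurtosis. For each dimension $N$ we give one explicit model density such that every local maximum of the expected log-likelihood delivers one source exactly and removes it from the other outputs. The kurtoses may have any signs and sizes, and may coincide. The corresponding averaged iterative inversion algorithms extract a source from almost every initial matrix, without prewhitening and without any constant that depends on the sources. Hence $N-1$ successive runs separate the mixture. The batch version is strongly consistent for stationary ergodic sources. A second model separates all the sources in one run, given an arbitrary known bound on the size and spread of the kurtosis magnitudes. In contrast, for $N\ge3$, no smooth, odd, increasing component-wise nonlinearities of polynomial growth give even linear stability for all these sources.

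**Index Terms**—Blind source separation (BSS), equivariant algorithms, global convergence, independent component analysis, iterative inversion, model mismatch.

## I. INTRODUCTION

Blind source separation (BSS) aims to recover independent signals from their mixtures without knowing their distributions. In the instantaneous problem, the observations and the outputs are

$$\mathbf x=\mathbf H\mathbf s,\qquad \mathbf y=\mathbf W\mathbf x=\mathbf G\mathbf s, \tag{1}$$

where $\mathbf H$ and $\mathbf W$ are real invertible $N\times N$ matrices and $N\ge2$. The sources $s_k$ are independent, with zero mean, unit variance and finite kurtoses $\kappa_k=E[s_k^4]-3\ge-2$. We call $\mathbf G$ *separating* if it has exactly one nonzero entry in each row and column.

Cruces-Alvarez, Cichocki and Castedo-Ribas [1] interpreted a large family of learning rules as the iterative inversion (II) of an estimate $\hat{\mathbf H}=\mathbf W^{-1}\mathbf R_{fg}$ of the mixing system, where $\mathbf R_{fg}=E[\mathbf f(\mathbf y)\mathbf g^T(\mathbf y)]$. Their two recursions are

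$$\mathbf W^{(n+1)}=\big(\mathbf I+\mu^{(n)}(\mathbf R_{fg}^{(n)}-\mathbf I)\big)^{-1}\mathbf W^{(n)}\qquad\text{(II1)} \tag{2}$$

$$\mathbf W^{(n+1)}=\big(\mathbf I-\mu^{(n)}(\mathbf R_{fg}^{(n)}-\mathbf I)\big)\mathbf W^{(n)}\qquad\text{(II2)}. \tag{3}$$

They asked which functions $\mathbf f,\mathbf g$ give *robust* estimates, that is, estimates that steer the iteration to separation although the source densities are unknown. Their answer consists of local stability conditions, which extend those of [2] and depend on the unknown densities.

This dependence is a basic difficulty of the equivariant and natural gradient algorithms [3], [4]; see [5] for a recent account. Mathis and Douglas [6] gave a nonexistence result for a single universal analytic nonlinearity. The usual remedy is to learn something about each source and adapt the nonlinearity [2], [7]. The one-bit-matching theory [8], [9] shows, for fourth-order approximations of the contrast, that the sign of each kurtosis is enough.

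Global guarantees for both signs are known for methods that whiten the data and then operate nonlinearly on estimated statistics, for instance by squaring the kurtosis or by normalizing a fixed-point step [10]–[12]. Methods based on fourth-order blind identification (FOBI) [13], [14] also accept both signs, but they require distinct kurtoses.

Here we show that the plain likelihood of one fixed model suffices. The model is deliberately wrong: it treats the sources as dependent, and it does not treat them all alike. The resulting rule is (2) or (3) with $\mathbf g(\mathbf y)=\mathbf y$ and a fixed cubic polynomial $\mathbf f$. Under the sole additional assumption that at most one kurtosis vanishes, it extracts a source from almost every initial matrix. To our knowledge, no fixed model was previously known whose likelihood is free of spurious local maxima for kurtoses of arbitrary signs, equal kurtoses included.

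Section II defines the models. Section III analyzes their equilibria. Section IV gives the step size and the convergence results. Section V compares the rules with existing ones and proves a negative result for monotone component-wise nonlinearities. Section VI concludes, and the appendixes contain the main proofs.

## II. A FIXED DEPENDENT SOURCE MODEL

Throughout the paper,

$$0<\varepsilon\le\frac1{100N},\qquad \mathbf B=\varepsilon\,\mathrm{diag}(b_1,\dots,b_N),\qquad 0\le b_i\le1. \tag{4}$$

The model density is proportional to $e^{-\rho(\mathbf y)/2}$, where

$$\rho(\mathbf y)=(1-\mathrm{tr}\,\mathbf B)\|\mathbf y\|^2+\big(\|\mathbf y\|^2-N-4\big)\,\mathbf y^T\mathbf B\mathbf y. \tag{5}$$

The quadratic part of $\rho$ lies between $0.96\|\mathbf y\|^2$ and $\|\mathbf y\|^2$, and its quartic part is nonnegative. Maximizing the expected log-likelihood amounts to minimizing

$$J(\mathbf W)=E[\rho(\mathbf W\mathbf x)]-\log\det(\mathbf W\mathbf W^T). \tag{6}$$

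We take $\mathbf g(\mathbf y)=\mathbf y$ and $\mathbf f=\frac12\nabla\rho$, that is,

$$\mathbf f(\mathbf y)=\big(1-\mathrm{tr}\,\mathbf B+\mathbf y^T\mathbf B\mathbf y\big)\mathbf y+\big(\|\mathbf y\|^2-N-4\big)\mathbf B\mathbf y. \tag{7}$$

This function is evaluated in $O(N)$ operations. The gradient of $\mathbf X\mapsto J((\mathbf I+\mathbf X)\mathbf W)$ at $\mathbf X=\mathbf 0$ is $2(\mathbf R_{fg}-\mathbf I)$. Thus the equilibria of (2) and (3) are the critical points of $J$. Taking the trace in $\mathbf R_{fg}=\mathbf I$ shows that all of them satisfy

$$0.96\,E\|\mathbf y\|^2\le N. \tag{8}$$

### A. Extraction Model

The first choice is $b_1=1$ and $b_2=\dots=b_N=0$. In this model, conditionally on $y_1$, the other outputs are independent Gaussian variables of variance $(1-\varepsilon+\varepsilon y_1^2)^{-1}$.

### B. Simultaneous Model

The second choice is $b_i=i/N$, which distinguishes every output from the others.

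### C. Role of the Output Covariance

The following expansion, derived in Appendix II, explains both choices. Let $\mathbf U$ be the orthogonal polar factor of $\mathbf G$. Put $\mathbf Q=\mathbf U^T\mathbf B\mathbf U$, $q_k=Q_{kk}$ and $\boldsymbol\Lambda=\mathrm{diag}(\kappa_k)$. For fixed sources and small $\varepsilon$, eliminating the symmetric polar factor from $J$ leaves, up to a constant,

$$\sum_k\kappa_kq_k-\frac32\sum_k\kappa_k^2q_k^2-\frac18\|\boldsymbol\Lambda\mathbf Q+\mathbf Q\boldsymbol\Lambda\|_F^2+O(\varepsilon^3). \tag{9}$$

The first term sorts sources of different kurtoses. Under rotations among sources of equal kurtosis, the first and third terms are constant, and the second one decides. That term is concave in $q_k$ whatever the sign of $\kappa_k$.

Squared kurtoses appear although $J$ is linear in the distribution of the data. The reason is that the output covariance departs from the identity by an amount proportional to the kurtoses, and this departure then multiplies the fourth-order statistics. A whiteness constraint would destroy the effect.

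## III. STABILITY ANALYSIS

We call an equilibrium *semistable* if the Hessian of $J$ there is positive semidefinite. Every local minimum of $J$ is semistable.

**Theorem 1:** Assume that at most one source has zero kurtosis, and use the extraction model with any $\varepsilon$ allowed by (4). At every semistable equilibrium there is an index $k$ such that

1. $y_1$ is a nonzero multiple of $s_k$;
2. $(y_2,\dots,y_N)$ is an invertible mixture of the other $N-1$ sources.

The proof is given in Appendix I. No upper bound, lower bound or gap is imposed on the nonzero kurtoses. For $N=2$ the conclusion is complete separation.

The simultaneous model gives complete separation for every $N$, at the price of one loose prior bound.

**Theorem 2:** For every $N\ge2$ and $K\ge1$ there is $\varepsilon_0(N,K)\in(0,1/(100N)]$ with the following property. Let $\bar\kappa=\max_k|\kappa_k|$, and assume that

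1. $0<\bar\kappa\le K$;
2. $|\kappa_k|\ge\bar\kappa/K$ for all $k$, with at most one exception.

Then, for the simultaneous model with $\varepsilon\le\varepsilon_0$, every semistable equilibrium is separating.

The proof is given in Appendix II. Any source vector with at most one zero kurtosis satisfies both conditions for all large $K$.

The restriction to one zero kurtosis cannot be relaxed. If two kurtoses vanish, a rotation of those two sources changes no moment of order two or four. It therefore leaves $J$ unchanged.

## IV. STEP-SIZE NORMALIZATION AND GLOBAL CONVERGENCE

We use the step size

$$\mu^{(n)}=\frac{1}{10\,\big(1+E\|\mathbf y^{(n)}\|^4\big)}. \tag{10}$$

Like the normalizations in [1] and [3], it is computed from the current outputs. The next theorem does not use the model (1), so it also applies when expectations are replaced by sample averages.

**Theorem 3:** Let $\mathbf x$ have finite fourth moments and a nonsingular matrix $E[\mathbf x\mathbf x^T]$. With (4), (7) and (10), both II1 and II2 converge to an equilibrium from every invertible initial matrix. For Lebesgue almost every initial matrix, the limit is semistable.

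The proof is given in Appendix III.

We define the *deflation procedure* as follows. For $m=N,N-1,\dots,2$, run II1 or II2 to its limit on the $m$ current signals, using the extraction model of dimension $m$ with $\varepsilon=1/(100m)$. Keep the first output and pass the others to the next stage. In both corollaries below, the initial matrices are drawn from densities, independently of each other and of the data.

**Corollary 1:** If at most one source has zero kurtosis, the deflation procedure separates all the sources with probability one, for every invertible $\mathbf H$. Under the assumptions of Theorem 2, one run with the simultaneous model does the same.

*Proof:* By Theorem 3, each run ends almost surely at a semistable equilibrium. By Theorem 1, each stage extracts one source and passes on an invertible mixture of the rest, which again contains at most one zero kurtosis. The second assertion follows from Theorem 2. ∎

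In a batch implementation, all expectations are averages over $L$ observations.

**Corollary 2:** Let the source vectors form a stationary ergodic sequence whose marginal law satisfies the assumptions of either part of Corollary 1. Let $\mathbf G_L$ be the overall matrix produced by the corresponding batch procedure. With probability one, $\mathbf G_L$ is bounded as $L\to\infty$, and all its limit points are separating.

*Proof:* Consider a sequence of input distributions whose second and fourth moments converge to those of a vector $\mathbf x$ with nonsingular $E[\mathbf x\mathbf x^T]$. Let $\mathbf W_L$ be semistable equilibria for these distributions. They are bounded by (8). Any limit point satisfies $E[\mathbf f(\mathbf W\mathbf x)\mathbf x^T]\mathbf W^T=\mathbf I$, so it is invertible and is an equilibrium for $\mathbf x$. It is semistable, because the Hessian is continuous in $\mathbf W$ and in those moments.

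The empirical moments of the sources converge almost surely, and Theorem 3 applies for all large $L$. Theorem 2 now settles the simultaneous case.

For deflation, start from any subsequence, and refine it so that the first-stage matrices converge. By Theorem 1, their limit extracts a source. The empirical moments of the remaining outputs then converge to those of an invertible mixture of the remaining sources. Repeating the argument at each stage gives a subsequence along which $\mathbf G_L$ converges to a separating matrix. ∎

## V. RELATION WITH EXISTING ALGORITHMS

### A. Component-Wise Rules

Corollary 3 of [1] considers odd increasing nonlinearities, and stabilizes the algorithm by interchanging them when the sources require it. No fixed choice in that class works for all our sources, even if each output has its own pair of functions. We call an equilibrium *linearly stable* if all the eigenvalues of the derivative of $\mathbf X\mapsto\mathbf R_{fg}((\mathbf I+\mathbf X)\mathbf W)$ at $\mathbf X=\mathbf 0$ have positive real parts.

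**Theorem 4:** Let $N\ge3$, $[\mathbf f(\mathbf y)]_i=f_i(y_i)$ and $[\mathbf g(\mathbf y)]_i=g_i(y_i)$. Assume that all $f_i,g_i$ are odd, strictly increasing and $C^2$, and that they and their first two derivatives grow at most polynomially. Then there are identically distributed sources, with a smooth even density and $0<|\kappa_k|\le1$, for which no separating equilibrium is linearly stable.

The proof is given in Appendix IV. This result is in the spirit of [6], which treats one nonlinearity. Its sources satisfy the assumptions of Theorem 1, and those of Theorem 2 with $K=1$.

### B. Natural Gradient Algorithm

Recursion (3) with (7) is the natural gradient algorithm [3], [4] for the model (5). The matching requirements of [7]–[9] concern product models. Theorems 1 and 2 show that they are not requirements of the likelihood method itself.

### C. FOBI

The first term of (9) is the FOBI criterion [13], written with a diagonal weighting of Brockett's type [15]. The closest earlier rule that we know is that of Bahroun, Chklovskii and Sengupta [14]. It also combines distinct output weights with a modulation by $\|\mathbf y\|^2$. Its separation theorem concerns the global optimum under a whiteness constraint, and assumes distinct kurtoses. In our rules, the second term of (9) resolves the ties.

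### D. Kurtosis-Based Deflation

Successive extraction without spurious optima is due to Delfosse and Loubaton [10]. The use of squared coordinates to reveal convexity, which we adopt in Appendix I, is developed in [12]. Those works establish global results for kurtoses of both signs on whitened data. What is new here is that the unconstrained average of one fixed function of a single observation has the same separating power.

## VI. CONCLUSION

The question of robust estimates raised in [1] has an explicit answer for all independent sources with finite fourth moments and at most one zero kurtosis. One cubic function per dimension makes the averaged II algorithms extract a source from almost every start, and deflation completes the separation. Given a loose bound on the kurtoses, a single run is enough.

The results concern averaged and batch recursions for real, noiseless, instantaneous mixtures. We have not proved convergence of the one-sample stochastic recursion, and we make no claim about speed or statistical efficiency. By (9), equal kurtoses are resolved only at order $\varepsilon^2$, so slow convergence is to be expected in that case.

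## APPENDIX I
## PROOF OF THEOREM 1

### A. Reduction to the First Row

We regard $J$ as a function of $\mathbf G$, which changes it by a constant. Let $\mathbf G$ be semistable, with first row $\mathbf a^T$. Note that $\varepsilon\le0.005$. Define

$$\xi_k=a_k^2,\qquad c=\sum_k\xi_k,\qquad \lambda_k=\varepsilon\kappa_k\ge-2\varepsilon,\qquad D=1-\varepsilon+\varepsilon c.$$

By independence,

$$\boldsymbol\Gamma:=E\big[(1-\varepsilon+\varepsilon y_1^2)\mathbf s\mathbf s^T\big]=D\mathbf I+\mathrm{diag}(\lambda_k\xi_k)+2\varepsilon\mathbf a\mathbf a^T,$$

$$p:=\mathbf a^T\boldsymbol\Gamma\mathbf a=(1-\varepsilon)c+3\varepsilon c^2+\sum_k\lambda_k\xi_k^2. \tag{11}$$

The definition gives $\boldsymbol\Gamma\succeq(1-\varepsilon)\mathbf I$. With $\mathbf Y=\mathbf G\boldsymbol\Gamma\mathbf G^T$,

$$J=\mathrm{tr}\,\mathbf Y-\log\det\mathbf Y+\log\det\boldsymbol\Gamma-(N+4)\varepsilon c.$$

Rows $2,\dots,N$ of the equation $\mathbf R_{fg}=\mathbf I$ say that $\mathbf Y=\mathrm{diag}(p,1,\dots,1)$. When $\mathbf a$ is varied, Gram–Schmidt orthogonalization in the inner product $\boldsymbol\Gamma$ adjusts the other rows smoothly so that $\mathbf Y$ keeps this form. Hence $\mathbf a$ is a critical point, with positive semidefinite Hessian, of

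$$\Phi=\log\det\boldsymbol\Gamma+p-\log p-(N+4)\varepsilon c.$$

The $(1,1)$ entry of $\mathbf R_{fg}=\mathbf I$ reads

$$p+\varepsilon E\big[y_1^2\|\mathbf y\|^2\big]-(N+4)\varepsilon c=1.$$

Since $p\ge(1-\varepsilon)c$ and $(N+5)\varepsilon\le0.035$, we obtain $c\le1.04$ and $p\le1.04$. Put

$$d_k=D+\lambda_k\xi_k,\qquad \gamma_k=\frac{\partial p}{\partial\xi_k}=d_k+5\varepsilon c+\lambda_k\xi_k.$$

From $\lambda_k\xi_k\ge-2\varepsilon c$ and (11),

$$\gamma_k\ge d_k\ge\frac1{1.02},\qquad \sum_kd_k\xi_k\le p,\qquad \sum_k\gamma_k\xi_k\le2p. \tag{12}$$

The determinant formula for a rank-one update now gives

$$\Phi=\sum_k\log d_k+\log S+p-\log p-(N+4)\varepsilon c,\qquad S=1+2\varepsilon\sum_k\frac{\xi_k}{d_k}. \tag{13}$$

Let $A=\{k:\xi_k>0\}$. If $A=\{k\}$, then $\boldsymbol\Gamma\mathbf a$ is a nonzero multiple of the coordinate vector $\mathbf e_k$. The equations $Y_{i1}=0$ then give $G_{ik}=0$ for $i\ge2$, and the theorem follows.

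Suppose therefore that $|A|\ge2$. The variables $\xi_k$, $k\in A$, can be varied freely. We shall find a direction of negative curvature in these variables.

### B. First-Order Conditions

Define

$$\alpha_k=\frac{\lambda_k}{d_k\gamma_k},\qquad \omega=\max_{k\in A}|\alpha_k|,\qquad \Omega=\max\Big\{\omega,\frac{|c-1|}4\Big\}.$$

At most one kurtosis vanishes, so $\omega>0$. By (12),

$$\sum_k\frac{|\lambda_k|\xi_k}{d_k}\le2p\,\omega\le2.08\,\omega,\qquad \sum_k|\lambda_k|\xi_k^2\le2p^2\omega\le2.2\,\omega. \tag{14}$$

Let $\beta_k=1/d_k-1=-(\varepsilon(c-1)+\lambda_k\xi_k)/d_k$. Then

$$\sum_{k=1}^N|\beta_k|\le(4.08N\varepsilon+2.08)\,\Omega\le2.2\,\Omega.$$

Put $S_0=1+2\varepsilon$. The last bound, together with $|D-1|\le0.02\,\Omega$, (12) and (14), yields

$$\Big|\frac D{d_k^2}-1\Big|\le4.6\,\Omega,\qquad \Big|\frac D{d_k^3}-1\Big|\le7\,\Omega,\qquad \Big|\sum_l\frac{\xi_l}{d_l^2}-1\Big|\le9\,\Omega, \tag{15}$$

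$$|S-S_0|\le0.07\,\Omega,\qquad \frac{|\gamma_k-1-5\varepsilon|}{\gamma_k}=\frac{|6\varepsilon(c-1)+2\lambda_k\xi_k|}{\gamma_k}\le4.3\,\Omega. \tag{16}$$

Set $\sigma=2\varepsilon/S\le0.01$ and $\tau=1-1/p-\sigma$. For $k\in A$, the equation $\partial\Phi/\partial\xi_k=0$ is

$$\frac{\lambda_k}{d_k}+\varepsilon\sum_l\frac1{d_l}+\sigma\Big(\frac D{d_k^2}-\varepsilon\sum_l\frac{\xi_l}{d_l^2}\Big)+(\tau+\sigma)\gamma_k-(N+4)\varepsilon=0.$$

Because $4\varepsilon=2\sigma S$, it can be rearranged as

$$-\gamma_k(\alpha_k+\tau)=\varepsilon\sum_l\beta_l+\sigma\Big[\Big(\frac D{d_k^2}-1\Big)-\varepsilon\Big(\sum_l\frac{\xi_l}{d_l^2}-1\Big)+(\gamma_k-1-5\varepsilon)-2(S-S_0)\Big].$$

The constants cancel exactly here, which is the purpose of the number $N+4$ in (5). Dividing by $\gamma_k$ and using (15) and (16), we get

$$|\alpha_k+\tau|\le0.12\,\Omega,\qquad k\in A. \tag{17}$$

In particular, $|\tau|\le1.12\,\Omega$. Since $1/S_0-1/p=\tau+2\varepsilon(1/S-1/S_0)$, it follows that $|p-S_0|\le1.2\,\Omega$. On the other hand, (11) gives

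$$p-S_0=(c-1)(1+2\varepsilon+3\varepsilon c)+\sum_k\lambda_k\xi_k^2.$$

Thus $|c-1|\le3.4\,\Omega<4\,\Omega$, which forces $\Omega=\omega$. Now (17) implies $|\tau|\ge0.88\,\omega$, and therefore

$$|\alpha_k|\ge0.76\,\omega,\qquad \tau\lambda_k<0,\qquad k\in A. \tag{18}$$

### C. A Direction of Negative Curvature

Choose distinct $k,l\in A$. Let $v_k=1/\gamma_k$, $v_l=-1/\gamma_l$, and $v_j=0$ otherwise. Primes denote derivatives along $\boldsymbol\xi+t\mathbf v$ at $t=0$. By (12) and (14),

$$u:=c'=\frac{2(\lambda_l\xi_l-\lambda_k\xi_k)}{\gamma_k\gamma_l}\qquad\text{satisfies}\qquad|u|\le4.3\,\omega.$$

Moreover,

$$p'=0,\qquad p''=6\varepsilon u^2+2\sum_j\lambda_jv_j^2,\qquad d_j'=\varepsilon u+\lambda_jv_j,\qquad \Big(\frac{\xi_j}{d_j}\Big)''=-\frac{2d_j'(Dv_j-\varepsilon\xi_ju)}{d_j^3}.$$

Differentiate (13) twice and discard the term $-(S'/S)^2$. This gives

$$\begin{aligned}\Phi''\le{}&-\sum_j\Big(\frac{d_j'}{d_j}\Big)^2+2\tau\sum_j\lambda_jv_j^2+2\sigma\sum_j\lambda_jv_j^2\Big(1-\frac D{d_j^3}\Big)\\&+6\varepsilon\Big(1-\frac1p\Big)u^2-2\sigma\varepsilon u\sum_jv_j\frac{D-\lambda_j\xi_j}{d_j^3}+2\sigma\varepsilon^2u^2\sum_j\frac{\xi_j}{d_j^3}.\end{aligned}$$

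We bound the six terms in order.

1. For $j\in\{k,l\}$, we have $|d_j'/d_j|\ge|\alpha_j|-1.02\,\varepsilon|u|\ge0.73\,\omega$. The first term is at most $-\omega^2$.
2. The second term is negative by (18).
3. Since $|\lambda_j|v_j^2\le\omega$, (15) bounds the third term by $0.28\,\omega^2$.
4. Since $1-1/p\le0.04$, the fourth term is at most $0.03\,\omega^2$.
5. By (14) and (15), $(D-\lambda_j\xi_j)/d_j^3$ differs from one by at most $10\,\omega$. The sum in the fifth term thus has modulus at most $|u|+20.4\,\omega\le25\,\omega$. The term is at most $0.02\,\omega^2$.
6. By (12), the sixth term is at most $0.01\,\omega^2$.

Hence $\Phi''\le-0.66\,\omega^2<0$, which contradicts semistability. ∎

## APPENDIX II
## PROOF OF THEOREM 2

In this appendix, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $N$ and $K$.

### A. Elimination of the Symmetric Factor

Write $\mathbf G=\mathbf U\mathbf P^{1/2}$, with $\mathbf U$ orthogonal and $\mathbf P=\mathbf I+\mathbf Z$ positive definite. Let $\mathbf Q=\mathbf U^T\mathbf B\mathbf U$. For symmetric matrices $\mathbf P$ and $\mathbf T$,

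$$E\big[(\mathbf s^T\mathbf P\mathbf s)(\mathbf s^T\mathbf T\mathbf s)\big]=\mathrm{tr}\,\mathbf P\,\mathrm{tr}\,\mathbf T+2\,\mathrm{tr}(\mathbf P\mathbf T)+\sum_k\kappa_kP_{kk}T_{kk}.$$

Consequently, up to a constant,

$$J=\mathrm{tr}\,\mathbf Z-\log\det\mathbf P+\mathrm{tr}\,\mathbf Z\,\mathrm{tr}(\mathbf Q\mathbf Z)+2\,\mathrm{tr}(\mathbf Q\mathbf Z^2)+\sum_k\kappa_kP_{kk}\big(\mathbf P^{1/2}\mathbf Q\mathbf P^{1/2}\big)_{kk}. \tag{19}$$

Regard (19) as a function of small symmetric matrices $\mathbf Z,\mathbf Q$ and of $\boldsymbol\kappa\in[-K,K]^N$. At $\mathbf Z=\mathbf Q=\mathbf 0$, its gradient in $\mathbf Z$ vanishes and its Hessian in $\mathbf Z$ is the identity. By the implicit function theorem and compactness, $\partial J/\partial\mathbf Z=\mathbf 0$ has a unique small solution $\mathbf Z(\mathbf Q,\boldsymbol\kappa)$, which is analytic. Let $\Phi(\mathbf Q)$ be the value of (19) at this solution.

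Uniqueness implies that $\mathbf Z$ is equivariant, and $\Phi$ invariant, under conjugation by diagonal sign matrices. In particular, $\mathbf Z$ is diagonal when $\mathbf Q$ is.

Expression (19) equals

$$\sum_k\kappa_kq_k+\tfrac12\|\mathbf Z\|_F^2+\mathrm{tr}(\mathbf A\mathbf Z)+O\big(\|\mathbf Z\|^3+\|\mathbf Q\|\|\mathbf Z\|^2\big),$$

where $\mathbf A=\mathrm{diag}(\kappa_kq_k)+\frac12(\boldsymbol\Lambda\mathbf Q+\mathbf Q\boldsymbol\Lambda)$. Hence $\mathbf Z=-\mathbf A+O(\|\mathbf Q\|^2)$, and

$$\Phi(\mathbf Q)=\sum_k\kappa_kq_k-\frac32\sum_k\kappa_k^2q_k^2-\frac18\|\boldsymbol\Lambda\mathbf Q+\mathbf Q\boldsymbol\Lambda\|_F^2+\Psi(\mathbf Q), \tag{20}$$

with $\Psi=O(\|\mathbf Q\|^3)$. This is (9).

At $\boldsymbol\kappa=\mathbf 0$ we have exactly $\mathbf Z=\mathbf 0$, $\Phi=0$ and $\partial\Phi/\partial\kappa_k=q_k$. Thus $\Psi$ and its first derivatives in $\boldsymbol\kappa$ vanish there. By Taylor's formula in $\boldsymbol\kappa$ and in $\mathbf Q$,

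$$\nabla^j_{\mathbf Q}\Psi=O\big(\bar\kappa^2\|\mathbf Q\|^{\max(3-j,0)}\big),\qquad 0\le j\le4. \tag{21}$$

Now let $\mathbf G$ be semistable. It is bounded by (8), so $\mathbf I=\mathbf R_{fg}=\mathbf G\mathbf G^T+O(\varepsilon)$. For small $\varepsilon$, its matrix $\mathbf Z$ is therefore the solution above. It follows that $\mathbf U$ is a critical point, with positive semidefinite Hessian, of $\mathbf U\mapsto\Phi(\mathbf U^T\mathbf B\mathbf U)$ on the orthogonal group.

### B. Choice of a Rotation Plane

Some term in the expansion of $\det\mathbf U$ has modulus at least $1/N!$. After relabeling the sources and changing their signs, we may assume that

$$U_{kk}=\cos\theta_k\ge1/N!,\qquad 0\le\theta_k<\pi/2,$$

for all $k$. Let $m=\max_k\sin\theta_k$. If $m=0$, then $\mathbf U=\mathbf I$ and $\mathbf Z$ is diagonal, so $\mathbf G$ is separating. Suppose that $m>0$.

The matrix $(U_{ik}^2)$ is doubly stochastic. Therefore

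$$\sum_kb_k(\varepsilon b_k-q_k)=\frac\varepsilon2\sum_{i,k}U_{ik}^2(b_i-b_k)^2\ge\frac{\varepsilon m^2}{2N^2}.$$

We can thus fix an index $k$ with

$$|\varepsilon b_k-q_k|\ge c\,\varepsilon m^2. \tag{22}$$

Write $\theta=\theta_k$. Since $|\varepsilon b_k-q_k|\le\varepsilon\sin^2\theta$, we have $cm\le\sin\theta\le m$. The $k$th row of $\mathbf U$, written as a column, is

$$\mathbf u=\cos\theta\,\mathbf e_k+\sin\theta\,\mathbf v,$$

where $\mathbf v$ is a unit vector orthogonal to $\mathbf e_k$. It satisfies $\mathbf Q\mathbf u=\varepsilon b_k\mathbf u$.

Let $\mathbf D=\mathrm{diag}(\kappa_l-3\kappa_l^2q_l)$. We claim that

$$\|(\boldsymbol\Lambda-\kappa_k\mathbf I)\mathbf v\|=O(\bar\kappa^2\varepsilon),\qquad \|(\mathbf D-D_{kk}\mathbf I)\mathbf v\|=O(\bar\kappa^2\varepsilon^2). \tag{23}$$

We use the following observation twice. If $\mathbf T$ is diagonal and $\|(\mathbf T-\ell\mathbf I)\mathbf u\|\le\delta m$ for some scalar $\ell$, then $\|(\mathbf T-T_{kk}\mathbf I)\mathbf v\|=O(\delta)$. Indeed, the components along and orthogonal to $\mathbf e_k$ give $|T_{kk}-\ell|\le\delta m/\cos\theta$ and $\|(\mathbf T-\ell\mathbf I)\mathbf v\|\le\delta m/\sin\theta$.

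At a critical point, $\mathbf Q$ commutes with

$$\nabla\Phi=\mathbf D-\tfrac14\big(\boldsymbol\Lambda^2\mathbf Q+2\boldsymbol\Lambda\mathbf Q\boldsymbol\Lambda+\mathbf Q\boldsymbol\Lambda^2\big)+\nabla\Psi.$$

The eigenvalues of $\mathbf Q$ are simple, so $\mathbf u$ is an eigenvector of $\nabla\Phi$.

The off-diagonal part of $\mathbf Q$ is $O(\varepsilon m)$. By sign invariance, $\nabla\Psi$ is diagonal at diagonal matrices. By (21), its off-diagonal part at $\mathbf Q$ is then $O(\bar\kappa^2\varepsilon^2m)$. Thus $\nabla\Phi$ has diagonal part $\boldsymbol\Lambda+O(\bar\kappa^2\varepsilon)$ and off-diagonal part $O(\bar\kappa^2\varepsilon m)$. Applying the observation to the diagonal part proves the first estimate in (23).

That estimate gives $(\boldsymbol\Lambda-\kappa_k\mathbf I)\mathbf u=O(\bar\kappa^2\varepsilon m)$, and hence

$$\tfrac14\big(\boldsymbol\Lambda^2\mathbf Q+2\boldsymbol\Lambda\mathbf Q\boldsymbol\Lambda+\mathbf Q\boldsymbol\Lambda^2\big)\mathbf u=\varepsilon b_k\kappa_k^2\mathbf u+O(\bar\kappa^3\varepsilon^2m).$$

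Let $\mathbf T$ be the sum of $\mathbf D$ and the diagonal part of $\nabla\Psi$. Then $\mathbf T=\mathbf D+O(\bar\kappa^2\varepsilon^2)$, and the observation applies with $\delta=O(\bar\kappa^2\varepsilon^2)$. This proves the second estimate.

### C. Curvature Along the Rotation

Put

$$\mathbf X=\mathbf v\mathbf e_k^T-\mathbf e_k\mathbf v^T,\qquad \mathbf Q(t)=e^{(t-\theta)\mathbf X}\,\mathbf Q\,e^{(\theta-t)\mathbf X},\qquad h(t)=\Phi(\mathbf Q(t)).$$

Semistability gives $h'(\theta)=0$ and $h''(\theta)\ge0$.

Since $e^{\theta\mathbf X}\mathbf e_k=\mathbf u$, the vector $\mathbf e_k$ is an eigenvector of $\mathbf Q(0)$. The reflection $\mathbf I-2\mathbf e_k\mathbf e_k^T$ therefore commutes with $\mathbf Q(0)$. It anticommutes with $\mathbf X$, so it conjugates $\mathbf Q(t)$ into $\mathbf Q(-t)$. Hence $h(t)$ and all the diagonal entries $q_l(t)$ are even in $t$.

By (20),

$$h(t)=-\frac32\sum_l\kappa_l^2\big(q_l(t)-q_l\big)^2+r(t), \tag{24}$$

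where $r$ is even and equals, up to a constant,

$$\mathrm{tr}\big(\mathbf D\mathbf Q(t)\big)-\tfrac18\|\boldsymbol\Lambda\mathbf Q(t)+\mathbf Q(t)\boldsymbol\Lambda\|_F^2+\Psi(\mathbf Q(t)).$$

The derivatives of orders one to four of each of these three terms are $O(\bar\kappa^2\varepsilon^3)$, uniformly in $t$. To see this, note that $\mathbf Q(t)$ and its derivatives up to order four are $O(\varepsilon)$.

1. The derivative of the first term is $\mathrm{tr}([\mathbf D,\mathbf X]\mathbf Q(t))$, and the commutator $[\mathbf D,\mathbf X]$ is $O(\bar\kappa^2\varepsilon^2)$ by (23).
2. The second term is unchanged when $\boldsymbol\Lambda$ and $\mathbf Q(t)$ are conjugated by the same orthogonal matrix. Its derivative is therefore linear in $\boldsymbol\Lambda$, linear in $[\boldsymbol\Lambda,\mathbf X]=O(\bar\kappa^2\varepsilon)$, and quadratic in $\mathbf Q(t)$.
3. For the third term, use (21) and the chain rule.

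Now $r'(0)=0$ and $r'(\theta)=h'(\theta)=0$, so $r''$ vanishes somewhere in $(0,\theta)$. Also $r'''(0)=0$, so $|r'''(t)|\le C\bar\kappa^2\varepsilon^3t$ for $t\ge0$. Therefore

$$|r''(\theta)|\le C\bar\kappa^2\varepsilon^3m^2. \tag{25}$$

Finally, the $k$th component of $\mathbf Q\mathbf u=\varepsilon b_k\mathbf u$ gives

$$q_k'(\theta)=-2\,\mathbf v^T\mathbf Q\mathbf e_k=-2(\varepsilon b_k-q_k)\cot\theta.$$

By (22), $|q_k'(\theta)|\ge c\,\varepsilon m$. Since $\sum_lq_l'(\theta)=0$, a second index satisfies the same bound with $c/N$ in place of $c$. At least one of these two indices has $|\kappa_l|\ge\bar\kappa/K$. From (24) and (25),

$$h''(\theta)\le-c\,\bar\kappa^2\varepsilon^2m^2+C\bar\kappa^2\varepsilon^3m^2.$$

The right-hand side is negative for $\varepsilon<c/C$, which is a contradiction. ∎

## APPENDIX III
## PROOF OF THEOREM 3

We establish a descent inequality and then follow the arguments of [16] and [17].

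### A. Descent

Let $m_4=E\|\mathbf y\|^4$ and $\mathbf M=\mathbf R_{fg}-\mathbf I$. From (5),

$$\|\mathbf f(\mathbf y)\|\le\|\mathbf y\|+2\varepsilon\|\mathbf y\|^3,\qquad \|\nabla^2\rho(\mathbf y)\|_2\le2+12\varepsilon\|\mathbf y\|^2.$$

The first bound gives $\|\mathbf M\|_2\le2(1+m_4)$. Hence $\|\mu\mathbf M\|_2\le1/5$, and both recursions preserve invertibility.

The second bound shows that, for $\|\mathbf X\|_2\le1/2$, the Hessian of $\mathbf X\mapsto J((\mathbf I+\mathbf X)\mathbf W)$ in the Frobenius inner product has norm at most

$$2\sqrt{m_4}+27\varepsilon m_4+8\le9(1+m_4). \tag{26}$$

The term $8$ comes from the log-determinant.

Both updates have the form $\mathbf W\mapsto(\mathbf I+\mathbf X)\mathbf W$, with

$$\|\mathbf X\|_2\le\tfrac14,\qquad \|\mathbf X+\mu\mathbf M\|_F\le\tfrac14\mu\|\mathbf M\|_F.$$

Write $J_n=J(\mathbf W^{(n)})$. Taylor's formula, (10) and (26) give

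$$J_{n+1}-J_n\le\Big(-\frac32+\frac9{20}\cdot\frac{25}{16}\Big)\mu\|\mathbf M\|_F^2\le-\frac34\,\mu\|\mathbf M\|_F^2. \tag{27}$$

### B. Convergence

Since $\rho\ge0.96\|\mathbf y\|^2$, the sublevel sets of $J$ are compact sets of invertible matrices. Thus $\mu^{(n)}$ is bounded below, and (27) implies $\mathbf M^{(n)}\to\mathbf 0$.

Let $\mathbf W_*$ be a limit point, and put $J_*=J(\mathbf W_*)$. As $J$ is analytic, the Łojasiewicz inequality (see [16]) gives $\alpha\in(0,1)$ and $C>0$ such that $|J-J_*|^{1-\alpha}\le C\|\mathbf M\|_F$ near $\mathbf W_*$. In that neighborhood, (27) and the concavity of $t^\alpha$ yield

$$(J_n-J_*)^\alpha-(J_{n+1}-J_*)^\alpha\ge c\,\|\mathbf W^{(n+1)}-\mathbf W^{(n)}\|_F$$

for some $c>0$. Summing shows that, once the sequence is close enough to $\mathbf W_*$, it stays in the neighborhood and has finite length. It therefore converges to $\mathbf W_*$.

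### C. Avoidance of the Other Equilibria

The update map $T$ is analytic. At an equilibrium, its derivative in the coordinate $\mathbf X$ is the identity minus $\mu/2$ times the Hessian. By (10) and (26), this derivative is invertible.

Each of the two connected components of the invertible matrices contains a minimizer of $J$. Hence the Jacobian determinant of $T$ is not identically zero on either component, and it vanishes only on a null set. It follows that preimages of null sets under $T$ are null.

At an equilibrium that is not semistable, the derivative of $T$ has an eigenvalue greater than one. We use the center-stable manifold theorem [18, Theorem III.7]: such a fixed point of a smooth local diffeomorphism has a neighborhood in which all points whose forward orbits never leave it lie on an embedded disk of positive codimension.

Countably many of these neighborhoods cover the equilibria that are not semistable. An orbit converging to one of those equilibria eventually lies on one of the corresponding disks. Its initial point therefore belongs to a countable union of null sets. ∎

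## APPENDIX IV
## PROOF OF THEOREM 4

Consider sources with a common positive even density and finite moments of all orders. At a separating equilibrium, $y_i$ has the law of $c_is$, where $c_i>0$ solves

$$E[f_i(c_is)g_i(c_is)]=1. \tag{28}$$

The product $f_ig_i$ is even, vanishes at zero, and is strictly increasing on $[0,\infty)$. If $\sup f_ig_i\le1$ for some $i$, there is no equilibrium and nothing to prove. Otherwise (28) has a unique solution, at which its left-hand side has a positive derivative in $c_i$.

By independence and symmetry, the linearization is block diagonal. As in [1], the block of the pair $(i,j)$ is

$$\begin{pmatrix}E[f_i']E[y_jg_j]&E[g_j']E[y_if_i]\\E[g_i']E[y_jf_j]&E[f_j']E[y_ig_i]\end{pmatrix}.$$

All these expectations are positive. Linear stability requires a positive determinant, that is,

$$r_ir_j<1,\qquad r_i=\frac{E[g_i']E[y_if_i]}{E[f_i']E[y_ig_i]}. \tag{29}$$

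Let $\phi$ be the standard Gaussian density. Let $V$ be the space of smooth, even, compactly supported functions $\psi$ with $\int\psi=\int s^2\psi=0$. For $\psi\in V$ and small $t$, the function $\phi+t\psi$ is a positive density with unit variance and kurtosis $t\int s^4\psi$. The solution $c_i$ of (28) is differentiable in $t$. Rescaling the argument of both $f_i$ and $g_i$ does not change $r_i$, so we may assume that $c_i=1$ at $t=0$.

Gaussian integration by parts gives $r_i=1$ at $t=0$ for every value of the scale. The variation of $c_i$ therefore does not contribute at first order, and

$$\frac{d}{dt}\log r_i\Big|_{t=0}=\ell_i(\psi):=\int(sh_i-h_i')\,\psi\,ds,\qquad h_i=\frac{f_i}{E_\phi[f_i']}-\frac{g_i}{E_\phi[g_i']}.$$

Suppose first that $\ell_i+\ell_j$ is a nonzero functional on $V$ for some $i\ne j$. Choose $\psi\in V$ with $(\ell_i+\ell_j)(\psi)>0$ and $\int s^4\psi\ne0$. For small $t>0$, the kurtosis is small and nonzero, and (29) fails.

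Otherwise $\ell_i+\ell_j=0$ for all pairs. Since $N\ge3$, every $\ell_i$ vanishes. The even function $sh_i-h_i'$ is then a linear combination of $1$ and $s^2$. Its Gaussian mean is zero, so it equals $\beta(s^2-1)$ for some $\beta$. The only solution of this differential equation with $h_i(0)=0$ is $h_i=\beta s$, and $E_\phi[h_i']=0$ gives $\beta=0$.

Thus $f_i$ is proportional to $g_i$ for every $i$. Then $r_i=1$ for all the densities considered, and (29) fails again. ∎
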